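# The least LQ cost of linear consensus at a given diameter, and how far effective resistance can overestimate it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the linear quadratic (LQ) cost $J(P)$ of the iteration $\boldsymbol x(t+1)=P\boldsymbol x(t)$ can be when the communication graph is long. For every real $n\times n$ matrix that achieves average consensus on a directed graph of diameter $D$, we prove
$$nJ(P)\ge(1-o(1))\frac{D\log^2D}{\pi^2}\qquad(D\to\infty).$$
No reversibility, normality, or sign condition is needed. The constant $1/\pi^2$ is optimal, even among doubly stochastic matrices with indegrees and outdegrees at most two. We deduce that the largest possible ratio of the average effective resistance of the graph to the LQ cost has order $n/\log^2n$. This order is attained with bounded degrees and with weights bounded away from zero. We also show that if agent $u$ may read only agents $1,\dots,u+1$, then the optimal cost of average consensus is asymptotic to $\pi^{-2}\log^2n$.

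**Key words.** Diameter, Directed graph, Effective resistance, Linear consensus, Nonnormal matrix

## 1. Introduction

In a linear consensus algorithm, each agent repeatedly replaces its value by a weighted sum of the values it can read. The LQ cost $J(P)$ of the weight matrix $P$ is the squared disagreement per agent, accumulated over time. It also equals the steady-state variance per agent under unit white noise. Its dependence on the network has been studied by several approaches:

- **Eigenvalues.** For symmetric and normal weights, the spectrum determines the cost [1, 13, 15, 17]. Siami and Motee [14] give spectral bounds for general stable networks and graph-theoretic limits for undirected consensus networks.
- **Effective resistance and hitting times.** Reversible weights are treated in [9, 12]. Yonaiyama and Sato [16] bound the cost of every consensus matrix from above by the average effective resistance $\bar{\mathcal R}(\mathcal G(P))$ of its undirected graph. Their corresponding lower bound assumes that $P$ commutes with its time reversal $P^*$.
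- **Particular nonnormal networks.** Asymmetric weights can improve the scaling in leader-follower formations [10, 11]. For example, a directed chain of length $D$ has total variance of order $D^{3/2}$, compared with $D^2$ for an undirected chain [10].

The one-sided nature of the general bound in [16] suggests a question: *by how much can effective resistance overestimate the cost?* A graph with large resistance has large diameter. We are therefore led to a more basic question: *what is the least total cost $nJ(P)$ of a network of diameter at least $D$, if the graph, its size, and its weights are all free?* We know of no earlier determination of either quantity.

Our main result is that, for average consensus, the answer to the second question is $(1+o(1))\pi^{-2}D\log^2D$. The answer to the first is a factor of order $n/\log^2n$. In particular, the lower bounds of [16] can fail by a nearly linear factor without commutation. The proofs use two methods:

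1. For the lower bound, we add a very weak feedback link between two distant agents. This barely changes the cost, but it forces many eigenvalues toward the unit circle. We count them by Jensen's formula on a domain chosen to give the sharp constant.
2. For the upper bound, we attach rapidly mixing *pockets* of many sizes to a directed ring. They disperse a signal on every time scale, and they leave the resistance of the ring almost unchanged.

Several ingredients are classical. Vanishing entries of matrix polynomials underlie the known bounds between diameter and eigenvalues [2]. Integral formulas of Jensen type are standard in the study of feedback limitations [4], and our averaging over the feedback phase is the argument behind Cartan's identity [6]. The pockets are generalized de Bruijn digraphs [8], and their role resembles that of the immobile zones in multirate mass transfer [5].

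**Table 1.** Lower bounds on the LQ cost.

| Method | Target class | Main tool |
|---|---|---|
| [12] | Reversible | Effective resistance |
| [9] | Reversible | Hitting times |
| [16] | $P^*P=PP^*$ | Effective resistance of $P^*P$ |
| This paper | All real weights that achieve consensus | Rank-one feedback and Jensen's formula |

Section 2 fixes the definitions and recalls the bounds of [16]. Section 3 proves the diameter bound and its sharpness. Section 4 gives the applications to effective resistance and to weight design, and Section 5 concludes.

### Notations

We write $\mathbf 1$ for the all-ones vector and $\boldsymbol e_u$ for a standard basis vector. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_{\rm F}$. The transpose, conjugate transpose, and pseudoinverse of $A$ are $A^{\mathsf T}$, $A^{\mathsf H}$, and $A^\dagger$. Logarithms are natural, $\log^+x=\max\{\log x,0\}$, and $\mathbb C_+$ is the open right half-plane. The letter $\pi$ always denotes the number, so invariant measures are written $\boldsymbol\nu$. The letter $C$ denotes absolute constants, which may change from line to line. Degrees exclude self-loops.

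## 2. Preliminaries

### 2.1. Linear consensus algorithm and its depth

Let $n\ge2$. We call $P\in\mathbb R^{n\times n}$ a *generalized consensus matrix* if
$$\lim_{t\to\infty}P^t=\mathbf 1\boldsymbol\nu^{\mathsf T}\quad\text{for some }\boldsymbol\nu\text{ with }\boldsymbol\nu^{\mathsf T}\mathbf 1=1 .$$
Then $P\mathbf 1=\mathbf 1$ and $\boldsymbol\nu^{\mathsf T}P=\boldsymbol\nu^{\mathsf T}$. Negative entries are allowed. If $\boldsymbol\nu=\mathbf 1/n$, we call $P$ an *averaging matrix*.

As in [16], a *consensus matrix* is an irreducible stochastic matrix with positive diagonal. It is a generalized consensus matrix, and it is an averaging matrix exactly when it is doubly stochastic.

The directed graph $\mathcal G_{\rm dir}(P)$ has an edge $(u,v)$ when $P_{uv}\ne0$. Forgetting directions gives the undirected graph $\mathcal G(P)$. Let $d(u,v)$ be the directed distance. The *depth* of $P$ is
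$$D(P):=\max\{d(u,v)\;:\;1\le u,v\le n,\ |\nu_v|\ge1/n\}.$$
Some node $v$ satisfies $|\nu_v|\ge1/n$, and $d(u,v)$ is then finite because $(P^t)_{uv}\to\nu_v\neq0$. For an averaging matrix, the depth is the diameter of $\mathcal G_{\rm dir}(P)$.

### 2.2. Performance measure

The LQ cost is
$$J(P):=\frac1n\sum_{t\ge0}\|P^t-\mathbf 1\boldsymbol\nu^{\mathsf T}\|_{\rm F}^2 .$$
For a square matrix $A$, put $H(A):=\sum_{t\ge0}\|A^t\|_{\rm F}^2$. If $A=P-\mathbf 1\boldsymbol\nu^{\mathsf T}$, then $A^t=P^t-\mathbf 1\boldsymbol\nu^{\mathsf T}$ for $t\ge1$, so $A$ has spectral radius less than one. Moreover, $\|I-\mathbf 1\boldsymbol\nu^{\mathsf T}\|_{\rm F}^2=n-2+n\|\boldsymbol\nu\|^2\ge n-1$. Hence
$$n\le H(A)\le nJ(P)+1,\qquad J(P)\ge\tfrac12. \tag{2.1}$$

### 2.3. Effective resistance and known bounds

Let $\Gamma$ be a symmetric, nonnegative, irreducible conductance matrix, with Laplacian $\mathcal L=\operatorname{diag}(\Gamma\mathbf 1)-\Gamma$. The effective resistances and their average are
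$$\mathcal R_{uv}(\Gamma)=(\boldsymbol e_u-\boldsymbol e_v)^{\mathsf T}\mathcal L^\dagger(\boldsymbol e_u-\boldsymbol e_v),\qquad \bar{\mathcal R}(\Gamma)=\frac1{2n^2}\sum_{u,v}\mathcal R_{uv}(\Gamma)=\frac1n\operatorname{tr}\mathcal L^\dagger .$$
For an undirected graph we use unit conductances.

By Rayleigh's monotonicity law, short-circuiting nodes does not increase resistances, and the resistance between two nodes of a graph is at most their distance. Any two nodes of $\mathcal G(P)$ are within distance $2D(P)$, so
$$\bar{\mathcal R}(\mathcal G(P))\le D(P). \tag{2.2}$$

For doubly stochastic matrices we have $P^*=P^{\mathsf T}$, and the main results of [16] take the following form.

**Proposition 2.1** ([16, Theorems 3.3 and 3.6]). *Let $P$ be a doubly stochastic consensus matrix with nonzero entries in $[p_{\min},p_{\max}]$ and maximum indegree $\delta_{\rm in}$. Then*
$$J(P)\le\bar{\mathcal R}(P^{\mathsf T}P),\qquad J(P)\le p_{\min}^{-2}\,\bar{\mathcal R}(\mathcal G(P)).$$
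*If $P^{\mathsf T}P=PP^{\mathsf T}$, then also*
$$J(P)\ge\bar{\mathcal R}(P^{\mathsf T}P),\qquad J(P)\ge\frac{\bar{\mathcal R}(\mathcal G(P))}{p_{\max}^2(4\delta_{\rm in}^2+2\delta_{\rm in}-2)} .$$

## 3. Performance analysis of linear consensus algorithm using the diameter

### 3.1. A lower bound for $J(P)$ using $D(P)$

**Theorem 3.1.** *Every generalized consensus matrix $P\in\mathbb R^{n\times n}$ of depth $D\ge3$ satisfies*
$$nJ(P)\ge\frac{D\log^2D}{\pi^2}\left(1-C\,\frac{\log\log D}{\log D}\right).$$
*For an averaging matrix, $D$ is the diameter of $\mathcal G_{\rm dir}(P)$.*

The proof needs three lemmas. The first shows that the cost of a matrix controls the eigenvalues of all nearby matrices.

**Lemma 3.2.** *Let $H:=H(A)<\infty$, and let $E$ be a complex matrix with $\|E\|\le\frac16H^{-5/2}$. Then the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A+E$ lie in the open unit disc, and*
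$$\sum_{j=1}^n\frac1{1-|\lambda_j|^2}\le H+1 .$$

*Proof.* The Gramian $Y=\sum_{t\ge0}(A^t)^{\mathsf H}A^t$ satisfies $Y-A^{\mathsf H}YA=I$ and $\|Y\|\le\operatorname{tr}Y=H$. Both $\|A\|$ and $\|E\|$ are at most $\sqrt H$. Thus $A_1=A+E$ satisfies
$$Y-A_1^{\mathsf H}YA_1\succeq(1-3H^{3/2}\|E\|)I\succeq\Big(1-\frac1{2H}\Big)I .$$
Multiply by $(A_1^t)^{\mathsf H}$ on the left and by $A_1^t$ on the right, take traces, and sum over $t$. The left side telescopes, so $H(A_1)\le H/(1-\frac1{2H})\le H+1$. Schur's inequality [7] gives $\sum_j|\lambda_j|^{2t}\le\|A_1^t\|_{\rm F}^2$. Summing over $t$ proves the lemma. ∎

For $\delta>0$, let
$$g(\xi):=\log\left|\frac{\xi+\delta}{\xi-\delta}\right|\qquad(\xi\in\mathbb C_+)$$
be the Green function of $\mathbb C_+$ with pole $\delta$. The next lemma is a form of Cartan's argument [6].

**Lemma 3.3.** *Let $F$ be meromorphic on $\mathbb C_+$ with $F(\delta)\ne0,\infty$. Suppose that $F$ has a zero of order at least $D$ at $X$. Then, counting solutions with multiplicity,*
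$$\frac1{2\pi}\int_0^{2\pi}\sum_{\xi:\,F(\xi)=e^{\mathrm i\theta}}g(\xi)\,d\theta\ \ge\ D\,g(X)-\log^+\frac1{|F(\delta)|}.$$

*Proof.* Use the coordinate $\zeta=(\xi-\delta)/(\xi+\delta)$ in the unit disc, in which $g=-\log|\zeta|$. Let $N_r(w)$ be the sum of $\log^+(r/|\zeta|)$ over the solutions of $F=w$. Choose $r<1$ so that $F$ has no zero on $|\zeta|=r$. For $e^{\mathrm i\theta}\ne F(\delta)$, Jensen's formula says that the mean of $\log|1-e^{\mathrm i\theta}/F|$ over this circle equals
$$\log|1-e^{\mathrm i\theta}/F(\delta)|+N_r(e^{\mathrm i\theta})-N_r(0).$$
Average over $\theta$, using $\frac1{2\pi}\int_0^{2\pi}\log|1-e^{\mathrm i\theta}w|\,d\theta=\log^+|w|\ge0$. This gives
$$\frac1{2\pi}\int_0^{2\pi}N_r(e^{\mathrm i\theta})\,d\theta\ge N_r(0)-\log^+\frac1{|F(\delta)|}.$$
Now let $r\uparrow1$. ∎

The constant $1/\pi^2$ comes from the following conformal map.

**Lemma 3.4.** *Let $0<\delta\le1/32$, and put*
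$$\ell(\xi):=1+\log(1+\xi),\qquad\Psi(\xi):=(\xi-\delta)\,\ell(\xi)^2 .$$
*Then $\Psi$ is injective on $\mathbb C_+$, and*
$$-g(\xi)\operatorname{Re}\Psi(\xi)\le\frac{\pi^2\delta}{2(1-8\delta)}\qquad(\xi\in\mathbb C_+\setminus\{\delta\}). \tag{3.1}$$

*Proof.* Write $\xi=x+\mathrm iy$ and $\ell=\alpha+\mathrm i\beta$, so that $|\beta|<\pi/2$. Since $|1+\xi|\cos\beta=1+x>1$,
$$\alpha\ge1-\log\cos\beta\ge1+\beta^2/2\ge|\beta|+\tfrac12 .$$
We have $\Psi'=\ell\,(\ell+w)$, where
$$w=\frac{2(\xi-\delta)}{1+\xi}=1-\delta+(1+\delta)\frac{\xi-1}{\xi+1}.$$
Here $|\operatorname{Im}w|-\operatorname{Re}w\le\sqrt2(1+\delta)-(1-\delta)<\frac12$. Hence both $\ell$ and $\ell+w$ have argument in $(-\pi/4,\pi/4)$, and $\operatorname{Re}\Psi'>0$. Integrating $\Psi'$ along segments shows that $\Psi$ is injective. This is the Noshiro–Warschawski criterion [3].

To prove (3.1), put $\rho=|\xi-\delta|$. From $|\xi+\delta|\le\rho+2\delta$ and $|\xi+\delta|^2=\rho^2+4\delta x$, we obtain
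$$g\le2\delta/\rho,\qquad g\le2\delta x/\rho^2 .$$
Also $|\log(1+\xi)|\le\int_0^{|\xi|}(1+t^2)^{-1/2}dt\le\min\{|\xi|,\sqrt{2|\xi|}\}$. There are three cases.

- If $|\xi|\le\frac12$, then $g|\Psi|\le2\delta|\ell|^2\le\frac92\delta<\frac{\pi^2}2\delta$.
- If $|\xi|>\frac12$ and $x\le\frac18$, then $|\ell|^2\le8|\xi|\le16\rho$. Hence $g|\Psi|\le2\delta x|\ell|^2/\rho\le4\delta$.
- If $x>\frac18$, we use the identity
$$-(x-\delta)\operatorname{Re}\Psi=\beta^2\rho^2-\big(\alpha(x-\delta)-\beta y\big)^2 .$$
It gives $-g\operatorname{Re}\Psi\le2\delta\beta^2x/(x-\delta)\le\pi^2\delta/(2(1-8\delta))$. ∎

*Proof of Theorem 3.1.* We may assume that $D$ is large and that $nJ(P)+1\le D^2$. Choose $u,v$ with $d(u,v)=D$ and $|\nu_v|\ge1/n$. Put
$$A=P-\mathbf 1\boldsymbol\nu^{\mathsf T},\qquad H=H(A),\qquad\boldsymbol b=(P-I)\boldsymbol e_v .$$
By (2.1), $n\le H\le D^2$. The terms $t=0,1$ of the cost give $\|\boldsymbol b\|\le\sqrt{2nJ(P)}\le2D$.

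Consider the rational function $\Phi(\lambda)=\boldsymbol e_u^{\mathsf T}(\lambda I-A)^{-1}\boldsymbol b$. Since $\boldsymbol\nu^{\mathsf T}\boldsymbol b=0$,
$$\Phi(\lambda)=\sum_{t\ge1}\lambda^{-t}(P^t-P^{t-1})_{uv}\qquad(|\lambda|\ge1).$$
Thus $\Phi$ has a zero of order at least $D$ at infinity, and $\Phi(1)=\nu_v$.

Let $A_\theta=A+D^{-7}e^{-\mathrm i\theta}\boldsymbol b\boldsymbol e_u^{\mathsf T}$. The perturbation has norm at most $2D^{-6}\le\frac16H^{-5/2}$, so Lemma 3.2 applies to every $A_\theta$. Moreover,
$$\det(\lambda I-A_\theta)=\det(\lambda I-A)\,\big(1-D^{-7}e^{-\mathrm i\theta}\Phi(\lambda)\big). \tag{3.2}$$

Set $\delta=1/\log D$, $X=D/\log^3D$, and $T=\Psi(X)>0$. On $\mathbb C_+$ define
$$\lambda(\xi)=\frac{T+\Psi(\xi)}{T-\Psi(\xi)},\qquad F(\xi)=D^{-7}\Phi(\lambda(\xi)).$$
The map $\lambda(\cdot)$ is injective, with $\lambda(\delta)=1$ and $\lambda(X)=\infty$. Therefore $|F(\delta)|\ge D^{-9}$, and $F$ has a zero of order at least $D$ at $X$.

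Suppose that $F(\xi)=e^{\mathrm i\theta}$. By (3.2), $\lambda(\xi)$ is an eigenvalue of $A_\theta$ whose multiplicity is at least that of $\xi$. In particular $|\lambda(\xi)|<1$, which means that $\operatorname{Re}\Psi(\xi)<0$. Hence
$$1-|\lambda(\xi)|^2=\frac{-4T\operatorname{Re}\Psi(\xi)}{|T-\Psi(\xi)|^2}\le\frac{-4\operatorname{Re}\Psi(\xi)}T .$$
Distinct solutions give distinct eigenvalues. By (3.1) and Lemma 3.2, for every $\theta$,
$$\sum_{F(\xi)=e^{\mathrm i\theta}}g(\xi)\le\frac{2\pi^2\delta}{(1-8\delta)T}\,(H+1).$$
On the other hand, $g(X)\ge2\delta/X$. By Lemma 3.3, the average of the left side over $\theta$ is at least $2\delta D/X-9\log D$. It follows that
$$nJ(P)+2\ge H+1\ge\frac{1-8\delta}{\pi^2}\cdot\frac TX\cdot D\Big(1-\frac9{2\log D}\Big).$$
Since $T/X\ge(1-\delta/X)(\log D-3\log\log D)^2$, the theorem follows. ∎

### 3.2. A matching upper bound using rings with pockets

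Theorem 3.1 allows negative weights and arbitrary degrees. The next theorem shows that neither freedom lowers the leading term.

**Theorem 3.5.** *For every $\varepsilon\in(0,1)$ there are $p_\varepsilon,C_\varepsilon>0$ with the following property. For all integers $D\ge C_\varepsilon$ and $n\ge C_\varepsilon D$, there is a doubly stochastic consensus matrix $P\in\mathbb R^{n\times n}$ such that:*

1. *all indegrees and outdegrees are at most $2$, and all nonzero entries are at least $p_\varepsilon$;*
2. *$D(P)\ge D$ and $\bar{\mathcal R}(\mathcal G(P))\ge(1-\varepsilon)D/12$;*
3. *$nJ(P)\le(1+\varepsilon)\pi^{-2}D\log^2D+C_\varepsilon n$.*

Throughout this subsection, $q\in(0,1/100]$ is fixed and smaller than a suitable absolute constant. Positive constants depending only on $q$ are written $C_q$ and $c_q$. We always take $D$ sufficiently large in terms of $q$.

**Pockets.** For $m\ge1$, define a matrix $B$ on $\mathbb Z_m$ by
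$$B_{xy}=\tfrac12\,\#\{e\in\{0,1\}:y\equiv2x+e \pmod m\}.$$
It is doubly stochastic, and $B_{00}\ge\frac12$. Each row of $B^t$ is the uniform distribution on $2^t$ consecutive integers, reduced modulo $m$. Hence the entries of $B^t-\mathbf 1\mathbf 1^{\mathsf T}/m$ have modulus at most $2^{-t}$. Its rows and columns have $\ell^1$ norm at most $2$, so their squared Euclidean norms are at most $2^{1-t}$. For $|z|\le1$, the matrix
$$Z=\sum_{t\ge0}z^t\big(B^t-\mathbf 1\mathbf 1^{\mathsf T}/m\big)$$
therefore has entries of modulus at most $2$, and rows and columns of Euclidean norm at most $5$. Its row and column sums vanish, and $(I-zB)Z=I-\mathbf 1\mathbf 1^{\mathsf T}/m$.

**Cells and rings.** A *cell* with pocket size $m\ge0$ consists of an *entry node* $r$ and, if $m\ge1$, a copy of $\mathbb Z_m$. Arrange several cells in a cycle, and let $r'$ denote the entry node of the next cell. Define a matrix $Q$ as follows.

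- If $m=0$, set $Q_{rr'}=1$.
- If $m\ge1$, set $Q_{rr'}=1-q$ and $Q_{r0}=Q_{0r'}=q$. Inside the pocket, let $Q$ equal $\tilde B:=B-q\boldsymbol e_0\boldsymbol e_0^{\mathsf T}$.

All other entries are zero. The matrix $Q$ is doubly stochastic and irreducible, and all its degrees are at most $2$. If some pocket is nonempty, then $Q$ has a positive diagonal entry and is an averaging matrix.

Give each walk the weight $z^{\text{length}}$ times the product of its entries of $Q$. For $m\ge1$, put
$$\tilde K=(I-z\tilde B)^{-1},\qquad\tilde{\boldsymbol a}=qz\tilde K\boldsymbol e_0,\qquad\tilde{\boldsymbol b}=qz\tilde K^{\mathsf T}\boldsymbol e_0 .$$
Listing the entry node first, define
$$K=\begin{pmatrix}1&\tilde{\boldsymbol b}^{\mathsf T}\\0&\tilde K\end{pmatrix},\qquad f=z(1-q+q\tilde a_0),\qquad\boldsymbol a=\begin{pmatrix}f\\\tilde{\boldsymbol a}\end{pmatrix},\qquad\boldsymbol b=\begin{pmatrix}1\\\tilde{\boldsymbol b}\end{pmatrix}.$$
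For $m=0$, put $K=\boldsymbol b=1$ and $\boldsymbol a=f=z$.

The matrix $K$ sums the walks that stay in the cell, and $\boldsymbol b$ sums those among them that start at $r$. The vector $\boldsymbol a$ sums the walks that end on leaving the cell, and $f$ sums those among them that start at $r$.

All these functions have nonnegative Taylor coefficients. Since $(I-\tilde B)\mathbf 1=(I-\tilde B^{\mathsf T})\mathbf 1=q\boldsymbol e_0$, the entries of $\boldsymbol a$ and $\boldsymbol b$ equal $1$ at $z=1$. They therefore have modulus at most $1$ for $|z|\le1$.

For $0<\omega\le\pi$, let
$$\sigma_m(\omega)=1+\min\Big\{m,\ 1+\frac1{m\omega^2}\Big\},\qquad h_m(\omega)=\frac{m^2\omega^2}{q^2+m^2\omega^2},$$
with $\sigma_0=1$. Note that $\sigma_m\le1+m$ and $\int_0^\pi\sigma_m\,d\omega\le2\pi+2$.

**Lemma 3.6.** *For a cell with pocket size $m$ and $z=e^{\mathrm i\omega}$, $0<\omega\le\pi$, the following hold:*

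1. *$\|\boldsymbol a\|^2\le\sigma_m(\omega)$ and $\|\boldsymbol b\|^2\le\sigma_m(\omega)$;*
2. *$1-|f|^2\ge2q(1-10q)\,h_m(\omega)$;*
3. *$\int_0^\pi\|K\|_{\rm F}^2\,d\omega\le C(1+m)/q$, and the entries of $K$ at $z=1$ are at most $C/q$.*

*Proof.* The case $m=0$ is immediate. For $m\ge1$, we have $(I-zB)\tilde{\boldsymbol a}=qz(1-\tilde a_0)\boldsymbol e_0$. Solving this equation gives
$$\tilde{\boldsymbol a}=\frac{qz}\Delta\Big(\frac{\mathbf 1}{m(1-z)}+Z\boldsymbol e_0\Big),\qquad1-\tilde a_0=\frac1\Delta,\qquad\Delta:=1+\frac{qz}{m(1-z)}+qzZ_{00}. \tag{3.3}$$
The number $z/(1-z)=-\frac12+\frac{\mathrm i}2\cot\frac\omega2$ is within distance $1$ of $\mathrm i/\omega$. Hence
$$|\Delta-\Delta_0|\le3q,\qquad\text{where }\Delta_0:=1+\frac{\mathrm iq}{m\omega}\text{ satisfies }|\Delta_0|^{-2}=h_m(\omega).$$

Since $Z\boldsymbol e_0\perp\mathbf 1$ and $|1-z|\ge2\omega/\pi$,
$$\|\tilde{\boldsymbol a}\|^2\le\frac{q^2}{(1-3q)^2}\Big(\frac{\pi^2}{4m\omega^2}+25\Big)\le1+\frac1{m\omega^2}.$$
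Also $\|\tilde{\boldsymbol a}\|^2\le m$. The same argument with $B^{\mathsf T}$ bounds $\tilde{\boldsymbol b}$. This proves item 1.

Since $|f|=|1-q/\Delta|$,
$$1-|f|^2=\frac{2q\operatorname{Re}\Delta-q^2}{|\Delta|^2}\ge\frac{2q(1-\frac72q)}{(1+3q)^2}\,h_m(\omega),$$
which proves item 2.

Multiplication by $I-z\tilde B$ verifies the identity
$$\tilde K=Z-\tilde{\boldsymbol a}\,\boldsymbol e_0^{\mathsf T}Z+\frac{(\mathbf 1-\tilde{\boldsymbol a})\mathbf 1^{\mathsf T}}{m(1-z)} .$$
Each of the first two terms has entries of modulus at most $2$ and Frobenius norm at most $5\sqrt m$. By (3.3), $1-\tilde a_x=(1+qzZ_{00}-qzZ_{x0})/\Delta$. The entries of the third term thus have modulus at most $C/(q+m\omega)$. Therefore
$$\|K\|_{\rm F}^2\le C(1+m)+\frac{Cm^2}{(q+m\omega)^2}.$$
Integration gives the first part of item 3. Letting $\omega\to0$ in the entrywise bounds gives the second. ∎

We now specify the ring. Take $D$ *ordinary cells* with pocket sizes $m_1,\dots,m_D$, and suppose that
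$$n_0:=\sum_{i=1}^D(1+m_i)\le8q^{-2}D,\qquad n\ge8q^{-3}D. \tag{3.4}$$
Let $k=\lceil q^{-2}\rceil$. For $j=1,\dots,k$, insert a *large cell* after the ordinary cell $\lfloor jD/k\rfloor$. Divide the remaining $n-n_0$ nodes as evenly as possible among the large cells. Their smallest pocket size $M$ satisfies
$$M\ge(1-2q)\,n/k\ge D. \tag{3.5}$$

A subscript on $K,\boldsymbol a,\boldsymbol b,f$ now indicates the cell. Let $(i,j)$ be the set of cells strictly between $i$ and $j$ in the forward direction, and let $(i,i)$ consist of all cells other than $i$. Define
$$W(\omega):=\sum_{\substack{i\ne j\\ \text{ordinary}}}\sigma_{m_i}(\omega)\,\sigma_{m_j}(\omega)\prod_{\substack{l\in(i,j)\\ \text{ordinary}}}|f_l(e^{\mathrm i\omega})|^2 .$$

**Lemma 3.7.** *Under (3.4),*
$$nJ(Q)\le\frac{1+Cq}\pi\int_{2/D}^\pi W(\omega)\,d\omega+C_qn .$$

*Proof.* Let $G(z)=\sum_{t\ge0}z^t(Q^t-\mathbf 1\mathbf 1^{\mathsf T}/n)$. This matrix vanishes on $\mathbf 1$ and inverts $I-zQ$ on $\mathbf 1^\perp$. By Parseval's identity,
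$$nJ(Q)=\frac1\pi\int_0^\pi\|G(e^{\mathrm i\omega})\|_{\rm F}^2\,d\omega. \tag{3.6}$$

We first treat very small $\omega$. Fix an entry node $r$, and obtain $Q^\circ$ from $Q$ by replacing column $r$ with zeros. List the cells in ring order, starting at $r$. Then $G^\circ=(I-Q^\circ)^{-1}$ is block upper triangular. Its diagonal blocks are the matrices $K_i(1)$, and all entries above these blocks equal $1$. By Lemma 3.6, $\|G^\circ\|_{\rm F}\le Cn/q$.

For $\boldsymbol y\perp\mathbf 1$, we have $(I-Q)\boldsymbol y=(I-Q^\circ)(\boldsymbol y-y_r\mathbf 1)$. So $\boldsymbol y$ is the orthogonal projection of $G^\circ(I-Q)\boldsymbol y$ onto $\mathbf 1^\perp$, and $\|G(1)\|_{\rm F}\le\|G^\circ\|_{\rm F}$. Now use $\|Q\|\le1$ and
$$G(z)=G(1)-(1-z)\,G(1)\,Q\,G(z).$$
They give $\|G(e^{\mathrm i\omega})\|_{\rm F}\le2\|G(1)\|_{\rm F}$ for $\omega\le\omega_0:=c_q/n$, where $c_q\le1$ is small enough. This range contributes at most $C_qn$ to (3.6).

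Next let $\omega\ge\omega_0$, and let $F$ be the product of the $f_l$ over all cells. Lemma 3.6, applied to the large cells, gives
$$|F|^2\le(1-qh_M(\omega))^k\le e^{-h_M(\omega)/q}.$$
By (3.5), it follows that
$$|F|\le1-c_q\quad(\omega\ge\omega_0),\qquad|F|\le e^{-1/(4q)}\le4q\quad(\omega\ge2/D). \tag{3.7}$$

A walk either stays in its first cell, or leaves it, crosses some cells completely, and stops in a last cell. Summing over the number of full turns around the ring, we obtain
$$(I-zQ)^{-1}=\operatorname{diag}(K_i)+\frac N{1-F},\qquad N_{ij}=\boldsymbol a_i\Big(\prod_{l\in(i,j)}f_l\Big)\boldsymbol b_j^{\mathsf T}.$$
This holds for $|z|<1$, and it extends by continuity to $z=e^{\mathrm i\omega}$ with $\omega_0\le\omega\le\pi$.

The blocks of $N$ joining distinct ordinary cells contribute at most $W$ to $\|N\|_{\rm F}^2$. The other blocks contribute at most
$$U:=\sum_{i\text{ ordinary}}(1+m_i)\sigma_{m_i}+2n\sum_{i\text{ large}}\sigma_{m_i},$$
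and $\int_0^\pi U\,d\omega\le C_qn$. Consequently,
$$\|G\|_{\rm F}^2\le\|(I-zQ)^{-1}\|_{\rm F}^2\le\Big(1+\frac1q\Big)\sum_i\|K_i\|_{\rm F}^2+(1+q)\frac{W+U}{|1-F|^2}.$$
By Lemma 3.6 and (3.7), the terms with $K_i$ and $U$ contribute at most $C_qn$ to (3.6). Since $W\le n_0^2$, the term with $W$ contributes at most $C_qD$ on $[\omega_0,2/D]$. On $[2/D,\pi]$, the second bound in (3.7) gives the factor $1+Cq$. ∎

It remains to choose the pocket sizes. We draw them at random, from a law designed so that every dyadic range of frequencies has about the same cost.

**Lemma 3.8.** *For large $D$ there are $m_1,\dots,m_D$, at most $qD$ of them nonzero, such that $n_0\le8q^{-2}D$ and*
$$\int_{2/D}^\pi W(\omega)\,d\omega\le\frac{1+Cq}\pi\,D\log^2D .$$

*Proof.* Put $L=\log D$, $\Lambda=(1+q)L$, and
$$\varphi(x)=\frac\Lambda{\Lambda-\log x}\qquad(1\le x\le D).$$
This function increases from $1$ to $1+1/q$. For $1\le j<D$, let
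$$p_j=\frac{\varphi(j+1)-\varphi(j)}j=\frac{\varphi(j)\varphi(j+1)}{\Lambda j}\log\Big(1+\frac1j\Big).$$
Then
$$\frac{\varphi(j)^2}{\Lambda j(j+1)}\le p_j\le\frac{C_q}{Lj^2}. \tag{3.8}$$
In particular, $\sum_jp_j\le C_q/L<1$. Let $m$ equal $j$ with probability $p_j$, and $0$ with the remaining probability. Then $\mathrm E[1+m]=\varphi(D)=1+1/q$. Take $m_1,\dots,m_D$ to be independent copies of $m$. By independence and summation of a geometric series,
$$\mathrm E[W]\le\frac{D\,\mathrm E[\sigma_m]^2}{1-\mathrm E[|f|^2]}\le\frac{D\,\mathrm E[\sigma_m]^2}{2q(1-10q)\,\mathrm E[h_m]}. \tag{3.9}$$

Suppose that $2/D\le\omega\le q^3$, and put $j_0=\lfloor1/\omega\rfloor$. We use $\sigma_j\le1+j$ for $j<j_0$ and (3.8) for $j\ge j_0$. This gives
$$\mathrm E[\sigma_m]\le\varphi(j_0)+\sum_{j\ge j_0}\frac{C_q}{Lj^2}\Big(1+\frac1{j\omega^2}\Big)\le\varphi(1/\omega)+\frac{C_q}L\le(1+q)\,\varphi(1/\omega).$$

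To bound $\mathrm E[h_m]$ from below, keep only those $j$ with $q^2\le j\omega\le1$. They satisfy $1/q\le j<D$. They also satisfy $\varphi(j)\ge(1-q)\varphi(1/\omega)$ for large $D$, because $1/\varphi(j)-1/\varphi(1/\omega)\le2\log(1/q)/\Lambda$. Thus (3.8) gives
$$\mathrm E[h_m]\ge(1-Cq)\frac{\omega\,\varphi(1/\omega)^2}L\sum_{q^2\le j\omega\le1}\frac\omega{q^2+j^2\omega^2}.$$
The last sum is at least
$$\int_{2q^2}^1\frac{dx}{q^2+x^2}\ge\frac1q\Big(\frac\pi2-3q\Big).$$
When these bounds are substituted into (3.9), the factors $\varphi(1/\omega)^2$ cancel:
$$\mathrm E[W(\omega)]\le(1+Cq)\frac{DL}{\pi\omega}\qquad(2/D\le\omega\le q^3).$$

For $\omega\ge q^3$, monotonicity gives $\mathrm E[h_m(\omega)]\ge\mathrm E[h_m(q^3)]\ge c_q/L$. Since $\mathrm E[\sigma_m]\le1+1/q$, we have $\mathrm E[W]\le C_qDL$ in this range. Altogether, for large $D$,
$$\mathrm E\int_{2/D}^\pi W\,d\omega\le\frac{1+Cq}\pi DL^2 .$$

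Finally we apply Markov's inequality three times. The integral exceeds $1+q$ times its mean with probability at most $1/(1+q)\le1-q/2$. The event $n_0>8q^{-2}D$ has probability at most $q/4$. More than $qD$ of the $m_i$ are nonzero with probability at most $C_q/L<q/4$. Some outcome therefore avoids all three events. ∎

*Proof of Theorem 3.5.* Let $n\ge8q^{-3}D$. Build $Q$ from the sizes in Lemma 3.8, and set $P=qI+(1-q)Q$. This is a doubly stochastic consensus matrix. Its degrees are at most $2$, and its nonzero entries are at least $q/2$. The distance from an entry node to the preceding one is $D+k-1\ge D$.

The binomial theorem and convexity give
$$\|P^t-\mathbf 1\mathbf 1^{\mathsf T}/n\|_{\rm F}^2\le\sum_{j=0}^t\binom tj(1-q)^jq^{t-j}\,\|Q^j-\mathbf 1\mathbf 1^{\mathsf T}/n\|_{\rm F}^2 .$$
For fixed $j$, the coefficients sum over $t$ to $1/(1-q)$. Hence $J(P)\le J(Q)/(1-q)$. Lemmas 3.7 and 3.8 now yield
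$$nJ(P)\le(1+Cq)\,\pi^{-2}D\log^2D+C_qn .$$

To bound the resistance, short-circuit each cell with a nonempty pocket together with the next entry node. The result is a cycle with one unit edge for each empty pocket. Consider two large cells that are $s$ places apart among the $k$ large cells. The two arcs between them have lengths $l_1,l_2\ge0$ with
$$l_1\ge(s/k-2q)D,\qquad l_2\ge(1-s/k-2q)D,\qquad l_1+l_2\le D .$$
The resistance between any two nodes of these cells, one from each, is therefore at least
$$\frac{l_1l_2}{l_1+l_2}\ge D\Big(\frac sk\Big(1-\frac sk\Big)-2q\Big).$$
By (3.5),
$$\bar{\mathcal R}(\mathcal G(P))\ge\frac{kM^2D}{2n^2}\sum_{s=1}^{k-1}\Big(\frac sk\Big(1-\frac sk\Big)-2q\Big)\ge(1-Cq)\frac D{12}.$$
Choosing $q$ small in terms of $\varepsilon$ completes the proof. ∎

**Corollary 3.9.** *The infimum of $nJ(P)$ over all $n$ and all $n\times n$ averaging matrices of diameter at least $D$ is*
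$$(1+o(1))\frac{D\log^2D}{\pi^2}\qquad(D\to\infty).$$
*The same holds for the infimum over doubly stochastic consensus matrices with indegrees and outdegrees at most $2$.*

*Proof.* Theorem 3.1 gives the lower bound. For the upper bound, apply Theorem 3.5 with $n=\lceil C_\varepsilon D\rceil$. Let $D\to\infty$ and then $\varepsilon\to0$. ∎

## 4. Examples and applications

### 4.1. The largest gap between $J(P)$ and effective resistance

We now return to the first question of Section 1.

**Theorem 4.1.**

1. *As $n\to\infty$, uniformly over all generalized consensus matrices $P\in\mathbb R^{n\times n}$,*
$$\frac{\bar{\mathcal R}(\mathcal G(P))}{J(P)}\le(\pi^2+o(1))\frac n{\log^2n}.$$
2. *For every $\varepsilon>0$ there is $p>0$ such that, for all large $n$, some $n\times n$ doubly stochastic consensus matrix with indegrees and outdegrees at most $2$ and nonzero entries at least $p$ satisfies*
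$$\frac{\bar{\mathcal R}(\mathcal G(P))}{J(P)}\ge\Big(\frac{\pi^2}{12}-\varepsilon\Big)\frac n{\log^2n}.$$
3. *For some fixed $p>0$, the class in item 2 contains a sequence $P_n$ with $J(P_n)=O(1)$ and $\bar{\mathcal R}(\mathcal G(P_n))=\Theta(n/\log^2n)$.*

*Proof.* Let $D=D(P)$. If $D\le n/\log^3n$, then (2.1) and (2.2) bound the ratio by $2n/\log^3n$. Otherwise $\log D=(1+o(1))\log n$, and item 1 follows from Theorem 3.1 and (2.2).

For item 2, apply Theorem 3.5 with $D=\lfloor n/\log n\rfloor$ and a sufficiently small accuracy parameter. The term $C_\varepsilon n$ is then $o(D\log^2D)$. For item 3, apply it with $\varepsilon=\frac12$ and $D=\lfloor n/\log^2n\rfloor$. The upper bound on the resistance follows from item 1. ∎

*Remark 4.2.* For doubly stochastic $P$, the inequality $\|\boldsymbol y-P\boldsymbol y\|^2\ge0$ gives
$$\boldsymbol y^{\mathsf T}(I-P^{\mathsf T}P)\boldsymbol y\le2\boldsymbol y^{\mathsf T}(I-P)\boldsymbol y=\sum_{u,v}P_{uv}(y_u-y_v)^2 .$$
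Hence $\bar{\mathcal R}(P^{\mathsf T}P)\ge\frac12\bar{\mathcal R}(\mathcal G(P))$. Without commutation, both lower bounds of Proposition 2.1 can therefore fail by a factor of order $n/\log^2n$, although the invariant measure is uniform and the degree and weight parameters are fixed.

### 4.2. Application to optimal weights on a Hessenberg network

In Theorem 3.5 we were free to design the graph. The diameter bound is also sharp on a prescribed graph. Suppose that agent $u$ may read only the agents $1,\dots,u+1$, so that $P$ is lower Hessenberg.

**Theorem 4.3.** *The infimum of $J(P)$ over all averaging matrices $P\in\mathbb R^{n\times n}$ with $P_{uv}=0$ for $v>u+1$ is*
$$(1+o(1))\frac{\log^2n}{\pi^2}\qquad(n\to\infty).$$
*The doubly stochastic consensus matrices (4.1) below attain this value asymptotically.*

*Proof.* Every such matrix has $d(1,n)=n-1$, so Theorem 3.1 gives the lower bound.

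For the upper bound, let $\mathcal L$ be the Laplacian of the path on $n$ nodes, and let $S=\mathcal L^{1/2}$. The nonzero eigenvalues of $S$ are $\mu_j=2\sin(\pi j/2n)$ for $1\le j<n$. The corresponding unit eigenvectors have entries $\sqrt{2/n}\cos(\pi j(u-\frac12)/n)$. Note that
$$\frac1{n\mu_j}=\frac1{\pi j}+O\Big(\frac1n\Big).$$

The matrix $I-\mathcal L/2$ is nonnegative and irreducible, and all nonconstant Taylor coefficients of $\sqrt{1-x}$ are negative. Hence $w_{uv}:=-S_{uv}>0$ for $u\ne v$. Put
$$s_u=\sum_{v<u}w_{uv},\qquad\phi_u=\sum_{v\le u<v'}w_{v'v},\qquad\phi_0=\phi_n=0 .$$
Since $S\mathbf 1=\mathbf 0$, we have $s_u\le S_{uu}\le2$. Moreover, $\phi_u$ is the quadratic form of $S$ at the indicator vector of $\{1,\dots,u\}$. Expanding in eigenvectors gives
$$\phi_u=\sum_{j=1}^{n-1}\frac{1-\cos(2\pi ju/n)}{n\mu_j}\le\frac{\log n}\pi+C .$$
The last step uses Young's inequality $\sum_{j=1}^Nj^{-1}\cos j\theta\ge-1$, valid for all $N$ and all real $\theta$ [18].

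Let $\eta=(\log n)^{-1/2}$ and $\kappa=\max_u\phi_u+2+2/\eta$, so that $\kappa\le(1+o(1))\pi^{-1}\log n$. Define the lower Hessenberg matrix $P$ by
$$P_{uv}=\frac{w_{uv}}\kappa\quad(v<u),\qquad P_{u,u+1}=\frac{\phi_u}\kappa,\qquad P_{uu}=1-\frac{s_u+\phi_u}\kappa. \tag{4.1}$$
Then $P_{uu}\ge2/(\eta\kappa)$, and $P$ is a consensus matrix. It is doubly stochastic because $\phi_{u-1}+\sum_{v>u}w_{vu}=\phi_u+s_u$. Therefore
$$\boldsymbol y^{\mathsf T}(I-P^{\mathsf T}P)\boldsymbol y=\sum_u\sum_{v<v'}P_{uv}P_{uv'}(y_v-y_{v'})^2 .$$

For each $u$, keep the pair $(u,u+1)$ and the pairs $(v,u)$ and $(v,u+1)$ with $v<u$. When $u=n$, read $P_{n,n+1}$ as $0$. Apply
$$(y_{u+1}-y_v)^2\ge(1-\eta)(y_u-y_v)^2-\eta^{-1}(y_{u+1}-y_u)^2 .$$
The pair $(u,u+1)$ absorbs the negative terms, since $s_u/(\eta\kappa)\le P_{uu}$. Also $P_{uu}+P_{u,u+1}\ge1-2/\kappa\ge1-\eta$. We obtain
$$I-P^{\mathsf T}P\succeq(1-\eta)^2\kappa^{-1}S .$$
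Both sides have kernel $\operatorname{span}\{\mathbf 1\}$. Proposition 2.1 now gives
$$J(P)\le\bar{\mathcal R}(P^{\mathsf T}P)\le\frac\kappa{(1-\eta)^2}\sum_{j=1}^{n-1}\frac1{n\mu_j}\le(1+o(1))\frac{\log^2n}{\pi^2}.\qquad∎$$

The proof also shows that the upper bound $J(P)\le\bar{\mathcal R}(P^{\mathsf T}P)$ of [16] is asymptotically exact for the matrices (4.1).

## 5. Conclusion

For average consensus with a fixed weight matrix, the least total LQ cost at diameter at least $D$ is asymptotic to $\pi^{-2}D\log^2D$. The lower bound holds for arbitrary real weights, and sparse doubly stochastic matrices attain it. This law and its extremal networks determine the order $n/\log^2n$ of the largest ratio between average effective resistance and LQ cost. The law also gives the asymptotically optimal cost on the Hessenberg network.

We have not determined the leading constant of the largest ratio. Theorem 4.1 places it between $\pi^2/12$ and $\pi^2$. The best constant in the diameter law under a fixed lower bound on the nonzero weights also remains open, because $p_\varepsilon$ in our construction tends to zero with $\varepsilon$.
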